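# Provably Robust Alignment without a Noise Model: The Quasi-Polynomial Price of Instance-Dependent Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for robust direct preference optimization assume that every preference is flipped with the same known probability. We study the setting in which each Bradley-Terry-Luce (BTL) comparison has its own unknown flip rate, chosen adversarially subject to a bound $\epsilon<1/2$. Earlier guarantees for this setting leave an error floor, assume extra structure, or need non-convex or exponential-time optimization.

We show that the cost of alignment in this setting is quasi-polynomial. For linear rewards and any feature distribution, a one-pass polynomial-time algorithm achieves sub-optimality $\exp(-\Omega(\sqrt{\log n}))$ from $n$ comparisons. For normalized rewards and bounded coverage, it reaches sub-optimality $\delta$ in time
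$$\exp\left(O\left(\frac{\log^2(1/\delta)}{\sqrt{1-2\epsilon}\,\log(1/\epsilon)}\right)\right).$$
We prove a statistical query lower bound with the same exponent, up to a factor logarithmic in $1/(1-2\epsilon)$. For every fixed $\epsilon>0$, no algorithm of any kind improves the exponent by more than a factor $O(\log\log(1/\delta))$, unless the best known algorithm for learning parity with noise can be improved.

## 1 Introduction

Direct preference optimization (DPO) fits a language model policy to pairwise comparisons (Rafailov et al., 2023). Chowdhury, Kini and Natarajan (2024) showed how to protect it from label noise. When all labels are flipped at a known rate $\epsilon$, their de-biased loss (rDPO) has error $O\big(\frac{1}{1-2\epsilon}\sqrt{d/n}\big)$ for log-linear policies in dimension $d$. Noise then costs only a constant factor.

Annotation errors, however, depend on what is being annotated. A correction tuned to one flip rate is biased wherever the actual rate differs. This work asks whether efficient alignment is still possible when the rates vary arbitrarily, and at what cost. Our contributions are as follows.

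**An algorithm without a noise model.** Our method forecasts the logit of each comparison before reading its label. It then trains on a hinge loss whose label and margin both come from the forecast. It never estimates a flip rate.

**Vanishing sub-optimality.** The method achieves error $\exp(-\Omega(\sqrt{\log n}))$ for every feature distribution, with no dependence on $d$ (Theorems 4.1 and 4.2). The best polynomial-time rate that we can derive from earlier work is $1/\mathrm{polylog}(n)$.

**Nearly matching lower bounds.** With unlimited computation, a rate of order $\sqrt{d/n}$ remains possible. Yet even for $\epsilon=0.001$, an efficient method with any polynomial rate would solve learning parity with noise (LPN) in dimension $L$ in time $2^{O(\sqrt L)}$ (Theorem 4.3). The noise level also moves into the exponent, as $1/\sqrt{1-2\epsilon}$. This dependence is tight up to a logarithm.

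### 1.1 Related Work

The rDPO loss builds on the unbiased losses of Natarajan et al. (2013). Nishimori et al. (2025) avoid knowing the flip rate by using symmetric losses, with guarantees for exact risk minimizers. Xu et al. (2025) fit a parametric model of instance-dependent flips and prove consistency when that model is accurate. Menon et al. (2016) give an efficient classifier when the flip rate is a suitable function of the true score. Bounds for adversarial corruption (Mandal et al., 2024; Zhou et al., 2025) contain an error term that does not vanish with $n$.

Our noise is Massart noise (Massart and Nédélec, 2006) applied to logistic labels. The closest algorithms are those of Chen et al. (2020) and Chandrasekaran et al. (2024) for Massart generalized linear models. They attain the error that the best rule would have if *every* flip rate were $\epsilon$, which can exceed the Bayes error by order $\epsilon$. The agnostic learner of Shalev-Shwartz et al. (2011) comes within $\delta$ of the Bayes error in time $\exp(\tilde O(1/\delta))$.

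For Massart halfspaces, faster convergence to the Bayes error is known under Gaussian and similar features, in part through polynomial certificates (Diakonikolas et al., 2020; 2022a). The lower bounds of Chen et al. (2020) and Diakonikolas et al. (2022a; 2022b) are proved for deterministic clean labels rather than BTL labels.

We borrow several tools:

- The forecaster is defensive forecasting (Vovk et al., 2005; Vovk, 2007), with the kernel of Shalev-Shwartz et al. (2011) as one factor.
- Its guarantee is a form of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Gollakota et al. (2023) used related guarantees to learn single-index models approximately.
- Distilling an improper Massart learner into a linear one appears in Chen et al. (2020).
- Our reduction uses the Vandermonde encoding of Jain et al. (2024), with block-wise one-hot features as in Bangachev et al. (2024). Hiding a signal in high-degree Fourier terms follows Feldman et al. (2015) and Daniely (2016).

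The new ingredients are the test function of Lemma 3.3 and the noise pattern of Lemma A.1.

## 2 Background and Problem Setup

In round $t=1,\dots,n$, a prompt $s_t\sim\rho$ and two independent responses $a_t,a_t'\sim\pi_{\rm sft}(\cdot|s_t)$ are drawn independently of the past. Here $\pi_{\rm sft}$ is the supervised fine-tuned (SFT) policy. The latent reward is $r^*(s,a)=\langle w^*,\phi(s,a)\rangle$. For a triple $(s,a,a')$, write
$$x=\phi(s,a)-\phi(s,a'),\qquad u=\langle w^*,x\rangle .$$
Under the BTL model, $a$ is preferred with probability $\sigma(u)=1/(1+e^{-u})$.

**Assumption 2.1 (Boundedness).** There are known numbers $1\le R\le B$ such that $\|w^*\|\le B$, and $\|x\|\le1$ and $|u|\le R$ for all triples.

**Optimal Policy.** For $\beta>0$, the KL-regularized optimum is $\pi^*\propto\pi_{\rm sft}\exp(r^*/\beta)$. In the log-linear class $\pi_\theta\propto\exp\langle\theta,\phi\rangle$ with $\pi_{\rm sft}=\pi_{\theta_0}$, its parameter is $\theta^*=\theta_0+w^*/\beta$.

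**Preference Noise.** Fix $\epsilon\in(0,1/2)$. An adversary sees $w^*$, the past and the current triple, and chooses $\epsilon_t\in[0,\epsilon]$. The BTL label is then flipped with probability $\epsilon_t$, independently of its value. The learner sees the resulting label $y_t\in\{0,1\}$, where $y_t=1$ means that $a_t$ is reported as preferred.

**Performance Measure.** The parameter $\theta^*$ is no longer identifiable. With one prompt and two responses, a large reward gap with flips produces the same data as a smaller gap without flips. We therefore focus on the sub-optimality gap $r^*(\pi^*)-r^*(\hat\pi)$ used by Chowdhury et al. (2024), where $r^*(\pi)=\mathbb E_{s\sim\rho,a\sim\pi}[r^*(s,a)]$.

## 3 Our Approach: Defensive Preference Optimization

Let $\sigma(g_t)$ be the probability that $y_t=1$, given the past, the triple and $\epsilon_t$. Flips make the logit $g_t$ differ from $u_t$, but only by a bounded factor. Define
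$$\kappa=\frac{R}{2\,\mathrm{artanh}\big((1-2\epsilon)\tanh(R/2)\big)},\qquad \lambda=\mathrm{arccosh}\frac{\kappa}{\kappa-1},\qquad \gamma=\sigma'(R),$$
and let $\Lambda(\epsilon)=\sqrt{1-2\epsilon}\,\log(1/\epsilon)$.

**Lemma 3.1 (Flips shrink logits).** We have $g_t=c_tu_t$ for some $c_t\in[1/\kappa,1]$. Moreover, $\kappa\le\frac{1+R/2}{1-2\epsilon}$ and $\lambda\ge\kappa^{-1/2}$. If $R=1$, then $\lambda\ge\Lambda(\epsilon)/3$.

### 3.1 A Calibrated Forecast

For $x,x'$ in the unit ball and $z,z'\in[-R,R]$, define the kernel
$$\mathcal K\big((x,z),(x',z')\big)=\frac{3R+\min(z,z')}{4R}\cdot\frac1{2-\langle x,x'\rangle}.$$
Let $\mathcal H$ be its reproducing kernel Hilbert space. Before reading $y_t$, form
$$S_t(z)=\sum_{i<t}\big(y_i-\sigma(z_i)\big)\,\mathcal K\big((x_i,z_i),(x_t,z)\big).$$
Choose the forecast $z_t$ by the first rule that applies:

1. If $S_t(R)\ge0$, set $z_t=R$.
2. If $S_t(-R)\le0$, set $z_t=-R$.
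3. Otherwise, use bisection to find $z_t$ with $|S_t(z_t)|\le1/2$.

**Lemma 3.2 (Calibration).** For every $\psi\in\mathcal H$,
$$\frac1n\sum_{t=1}^n\mathbb E\big[(\sigma(g_t)-\sigma(z_t))\,\psi(x_t,z_t)\big]\le\|\psi\|_{\mathcal H}\sqrt{2/n}.$$

### 3.2 A Chebyshev Test Function

The forecast cannot track $g_t$, since the flip rates are arbitrary. However, whenever $u_t$ lies outside the interval between $z_t$ and $\kappa z_t$, the adversary has no control over the *sign* of $g_t-z_t$. An odd-degree Chebyshev polynomial in $u_t$ has that same sign outside the interval and, after scaling, is exponentially small inside it. Calibration against this polynomial forces $z_t$ to be within a constant factor of $u_t$ in almost every round where $u_t$ is not tiny.

Fix $\eta\in(0,R]$ and write $\bar z=\max(|z|,\eta)$. Call $(u,z)$ **bad** if
$$\text{(i) } |u|\ge2\kappa\bar z,\qquad\text{or}\qquad\text{(ii) } |z|\ge\eta\ \text{ and }\ u/z\le1/2 .$$

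**Lemma 3.3 (Test function).** For every odd $k$, there is $\psi\in\mathcal H$ with $\|\psi\|_{\mathcal H}\le k(5B/\eta)^{k+1}$ such that
$$\big(\sigma(cu)-\sigma(z)\big)\psi(x,z)\ \ge\ \frac{\gamma\eta}{2}\,\mathbb 1\{(u,z)\text{ is bad}\}-2e^{-k\lambda}$$
whenever $u=\langle w^*,x\rangle$ and $z$ lie in $[-R,R]$ and $c\in[1/\kappa,1]$.

The degree needed for accuracy $\delta$ is thus logarithmic in $1/\delta$. Approximating the sign function directly would need degree polynomial in $1/\delta$. The quantities $\psi$, $k$ and $\eta$ appear only in the analysis.

### 3.3 A Loss with Forecast Labels and Margins

We turn the forecasts into a linear reward using the convex loss
$$\mathcal L_t(w)=\max\big\{0,\ |z_t|-\mathrm{sign}(z_t)\langle w,x_t\rangle\big\}.$$
Start from $w_1=0$. In round $t$, take one subgradient step on $\mathcal L_t$ with step size $2B/\sqrt n$, and project onto $\{\|w\|\le2B\}$. Output $\hat w_n=\frac1n\sum_tw_t$.

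The function $S_t$ is $t/(4R)$-Lipschitz, so each bisection takes $O(\log n)$ steps. The whole method uses $O(n^2(d+\log n))$ arithmetic operations and does not need $\epsilon$.

Wang et al. (2024) proposed relabeling and adaptive margins as heuristics. The loss $\mathcal L_t$ is a form of both that admits a proof.

## 4 Theoretical Analysis

### 4.1 Estimation Error

We charge a reward model for each pair that it orders wrongly or separates too weakly:
$$\mathrm{Err}(w)=\mathbb E\Big[|u|\cdot\mathbb 1\Big\{u\langle w,x\rangle<\frac{u^2}{4\kappa}\Big\}\Big].$$

**Theorem 4.1 (Estimation error of $\hat w_n$).** Under Assumption 2.1, for every $\rho$, $\pi_{\rm sft}$ and adversary,
$$\mathbb E[\mathrm{Err}(\hat w_n)]\le\Delta_n:=120\,\kappa\Big(\kappa B+\frac1\gamma\Big)\exp\Big(-\min\Big\{\frac{\sqrt{\lambda\log n}}4,\ \frac{\log n}{28}\Big\}\Big).$$

**Effect of Noisy Preferences.** For fixed $B,R,\epsilon$ and small $\delta$, we obtain $\Delta_n\le\delta$ with $\log n=O(\lambda^{-1}\log^2(1/\delta))$. By Lemma 3.1, $\lambda^{-1}=O\big(\sqrt{R/(1-2\epsilon)}\big)$. Since the algorithm does not use $\epsilon$, it adapts to the actual bound on the flip rates.

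### 4.2 Performance Bounds of Learned Policy

**Theorem 4.2 (Sub-optimality gap).**

(a) Let $\hat\pi_n\propto\pi_{\rm sft}\exp(4\kappa\langle\hat w_n,\phi\rangle/\beta)$. Suppose $\pi/\pi_{\rm sft}\le C_\infty$ for all policies $\pi\propto\pi_{\rm sft}\exp\langle v,\phi\rangle$ with $\|v\|\le8\kappa B/\beta$. Then
$$r^*(\pi^*)-r^*(\hat\pi_n)\le\tfrac12C_\infty^2\,\mathrm{Err}(\hat w_n).$$

(b) Let $\hat\pi_{n,N}$ draw $N$ responses from $\pi_{\rm sft}$ and return one that maximizes $\langle\hat w_n,\phi\rangle$. For every policy $\pi$, with $C_\pi=\mathbb E_{s\sim\rho,a\sim\pi}[\pi(a|s)/\pi_{\rm sft}(a|s)]$,
$$r^*(\pi)-r^*(\hat\pi_{n,N})\le\frac{2RC_\pi}{N}+\frac{N^2}2\,\mathrm{Err}(\hat w_n).$$

**Role of Coverage.** Part (a) gives a log-linear policy. It needs coverage of the policy class, and it uses the bound $\epsilon$ to set the temperature. Part (b) needs coverage only of the comparator, as in the best-of-$N$ analysis of Huang et al. (2025). Both parts compare rewards, and the learned policy may be further from $\pi_{\rm sft}$ than $\pi^*$ is.

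### 4.3 Lower Bounds

Call an instance **$\delta$-simple** if:

- each prompt has two responses and $\pi_{\rm sft}$ is uniform;
- $B=R=1$, $d\le1/\delta$ and $\beta=\delta$;
- the flip rate is a fixed function of the prompt, with values in $[0,\epsilon]$.

A **$\delta$-learner** outputs, on every such instance and with probability at least $2/3$, a policy with sub-optimality gap at most $\delta$. The policy may have any form. The running time covers both training and drawing a response.

Theorems 4.1 and 4.2(a), with $C_\infty=2$ and Markov's inequality, give a $\delta$-learner that for small $\delta$ runs in time
$$\exp\big(O(\log^2(1/\delta)/\Lambda(\epsilon))\big).\tag{1}$$

In LPN of dimension $L$, one receives samples $(\mathbf a,\omega)$ with $\mathbf a$ uniform in $\mathbb F_2^L$ and $\omega\in\{\pm1\}$. The task is to decide whether $\omega$ is a fixed unknown parity of $\mathbf a$ flipped with probability $1/4$, or an independent fair sign. The best known running time is $2^{O(L/\log L)}$ (Blum et al., 2003).

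A statistical query (SQ) learner sees the data only through expectations of $[-1,1]$-valued functions, each answered within a given tolerance (Kearns, 1998).

**Theorem 4.3 (Lower bounds).** There is an absolute constant $c>0$ such that the following holds for every $\epsilon\in(0,1/2)$ and all $\delta\le\delta_0(\epsilon)$. Let
$$\Gamma=\frac{c\,\log^2(1/\delta)}{\Lambda(\epsilon)\,\log\frac{e}{1-2\epsilon}}.$$

(a) A $\delta$-learner with running time $T$ solves LPN in any dimension $L\le\epsilon^2\Gamma$, with advantage at least $1/2$, in time $T\cdot\mathrm{poly}(1/\delta)$.

(b) An SQ $\delta$-learner makes more than $e^\Gamma$ queries or uses tolerance below $e^{-\Gamma}$.

**Tightness.** Suppose LPN requires time $2^{\Omega(L/\log L)}$. Then for fixed $\epsilon$, every $\delta$-learner has
$$\log T=\Omega\big(\log^2(1/\delta)/\log\log(1/\delta)\big).$$
So no polynomial-time method has a worst-case rate better than $\exp(-O(\sqrt{\log n\,\log\log n}))$. Part (b) is unconditional. Its exponent agrees with (1) up to an absolute constant for all $\epsilon\le0.49$, and up to a factor $O(\log\frac1{1-2\epsilon})$ for larger $\epsilon$.

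**Comparison with rDPO.** In the instances for part (a), the features are bounded and their SFT covariance has least eigenvalue at least $\delta/4$. The dimension, $1/\beta$ and the condition number are all polynomial in $1/\delta$. Thus an efficiently optimizable loss with a polynomial guarantee like that of rDPO would solve LPN in time $2^{O(\sqrt L)}$.

**The Obstacle Is Computational.** Suppose the flip rate is a fixed function of the triple. Minimizing the empirical 0-1 loss over halfspaces gives expected excess risk $O(\sqrt{d/n})$, by the standard VC bound. Each misordered pair contributes $|2\sigma(g)-1|\ge(1-2\epsilon)|u|/(2+R)$ to this excess. So on $\delta$-simple instances, $O(d/((1-2\epsilon)\delta)^2)$ comparisons suffice if computation is unlimited.

## 5 Generalizations and Extensions

**Other Preference Models.** The upper bounds use the noise model only through the condition $g_t/u_t\in[1/\kappa,1]$. They therefore cover unknown instance-dependent temperatures in a bounded range. After rescaling $w^*$, they also cover the probit model, and any other link whose logit is within constant factors of $u$ on $[-R,R]$.

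**On-Policy Data.** Lemmas 3.2 and 3.3 do not use independence of the triples. For adaptively chosen triples, inequality (2) in the appendix still gives $\frac1n\sum_t\mathbb E[|u_t|\mathbb 1\{u_tz_t\le0\}]\le\Delta_n$.

**Kernel Rewards.** The algorithm needs only inner products of features, and its bounds do not involve $d$. They hold for rewards of bounded norm in a reproducing kernel Hilbert space.

**Classification.** The proof of Theorem 4.1 allows any distribution of $x$ on the unit ball. Hence, for logistic regression with Massart noise, the halfspace given by $\hat w_n$ has expected error within $\Delta_n/2$ of the Bayes error.

**Conclusion.** Arbitrary variation in flip rates changes the cost of alignment from polynomial to quasi-polynomial, assuming LPN is hard. Some gaps remain. The bound from LPN loses a factor $\log\log(1/\delta)$, and a factor $\epsilon^2$ for small $\epsilon$. Both lower bounds lose a logarithm as $\epsilon\to1/2$. We have not optimized constants, run experiments, or treated general neural policy classes.

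# Appendix

## A Missing Details

### A.1 Proof of Lemma 3.1

With $c=1-2\epsilon_t$, the flip model gives $\tanh(g_t/2)=c\tanh(u_t/2)$. The odd map $v\mapsto\mathrm{artanh}(c\tanh v)$ has derivative $c/(1+(1-c^2)\sinh^2v)$. This derivative is at most $1$ and is non-increasing for $v\ge0$. So $g_t/u_t\le1$, and the ratio is smallest when $|u_t|=R$ and $\epsilon_t=\epsilon$, where it equals $1/\kappa$.

The bound on $\kappa$ follows from $\mathrm{artanh}\,v\ge v$ and $v/\tanh v\le1+v$. Since $\cosh(\kappa^{-1/2})\le1+1/\kappa\le\kappa/(\kappa-1)$, we get $\lambda\ge\kappa^{-1/2}$.

For $R=1$, the mean value theorem gives $1-1/\kappa\le2\epsilon\sinh1\le3\epsilon$. Using $\mathrm{arccosh}\,v\ge\log v$,
$$\lambda\ge\max\Big\{\log\frac1{3\epsilon},\ \sqrt{\tfrac23(1-2\epsilon)}\Big\}.$$
The first term is at least $\Lambda(\epsilon)/3$ when $\epsilon\le1/9$, and the second is when $\epsilon>1/9$. ∎

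### A.2 Proof of Lemma 3.2

This is the standard defensive forecasting argument. Let
$$M_t=\sum_{i\le t}(y_i-\sigma(z_i))\,\mathcal K((x_i,z_i),\cdot).$$
The kernel is at most $1$ on the diagonal, and $z_t$ is chosen before $y_t$. Therefore
$$\mathbb E\|M_t\|_{\mathcal H}^2\le\mathbb E\|M_{t-1}\|_{\mathcal H}^2+2\,\mathbb E\big[(\sigma(g_t)-\sigma(z_t))S_t(z_t)\big]+1 .$$
Under rules 1 and 2, the product in brackets is non-positive because $|g_t|\le R$. Under rule 3, it is at most $1/2$. Thus $\mathbb E\|M_n\|_{\mathcal H}^2\le2n$. The left side of the lemma equals $\mathbb E\langle M_n,\psi\rangle_{\mathcal H}/n$, so the Cauchy-Schwarz inequality gives the claim. ∎

### A.3 Proof of Lemma 3.3

Let $T_k$ be the Chebyshev polynomial of degree $k$. Let $\xi_1,\dots,\xi_k\in[1,\kappa]$ be the roots of $v\mapsto T_k\big(\frac{2v-\kappa-1}{\kappa-1}\big)$. With $u=\langle w^*,x\rangle$, set
$$\psi(x,z)=\prod_{j=1}^k\frac{u-\xi_jz}{(\xi_j-\frac12)\,\bar z}.$$
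Let $I$ be the closed interval with endpoints $z$ and $\kappa z$.

**Inside $I$.** Write $u=vz$ with $v\in[1,\kappa]$. Then
$$|\psi|\le\prod_j\frac{|v-\xi_j|}{\xi_j-\frac12}\le\frac1{T_k(\kappa/(\kappa-1))}=\frac1{\cosh(k\lambda)}\le2e^{-k\lambda}.$$
No pair with $u\in I$ is bad, so the inequality holds here.

**Outside $I$.** Suppose $u$ is to the right of $I$. Then $\psi>0$. We also have $cu\ge z$. For $z\ge0$ this follows from $u>\kappa z$, and for $z<0$ from $cu\ge\min(u,0)>z$. Since $k$ is odd, negating both $u$ and $z$ handles the left side. Hence $(\sigma(cu)-\sigma(z))\psi\ge0$ outside $I$.

**Bad pairs.** In case (i), $|u-\xi_jz|\ge(2\kappa-\xi_j)\bar z\ge\xi_j\bar z$, and $|cu-z|\ge2\bar z-|z|\ge\eta$.

In case (ii), $\bar z=|z|$ and $|u-\xi_jz|\ge(\xi_j-\frac12)|z|$. Also $cu/z\le1/2$, so $|cu-z|\ge\eta/2$.

In both cases $|\psi|\ge1$ and $|\sigma(cu)-\sigma(z)|\ge\gamma\eta/2$. This proves the inequality.

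**Norm.** The space $\mathcal H$ is the tensor product of the spaces of the two kernel factors. The first has norm
$$\|f\|^2=2f(-R)^2+4R\int_{-R}^R f'(z)^2\,dz .$$
The function $z^{k-j}/\bar z^k$ is bounded by $\eta^{-j}$ and is $k\eta^{-j-1}$-Lipschitz. So its norm is at most $\sqrt{10}\,kR\,\eta^{-j-1}$.

The second factor equals $\sum_{j\ge0}2^{-j-1}\langle x,x'\rangle^j$. In its space, $\langle w^*,x\rangle^j$ has norm at most $\sqrt2(\sqrt2B)^j$. Expanding $\psi$ in powers of $u$ and applying the triangle inequality,
$$\|\psi\|_{\mathcal H}\le\frac{\sqrt{20}\,kR}{\eta}\prod_{j=1}^k\frac{\xi_j+\sqrt2B/\eta}{\xi_j-\frac12}\le k\Big(\frac{5B}\eta\Big)^{k+1}.$$
The last step uses $\xi_j\ge1$ and $\eta\le R\le B$. ∎

### A.4 Proof of Theorem 4.1

Let $\zeta$ be the exponential factor in $\Delta_n$, and set $\eta=5B\zeta$. If $\eta>R$, the claim follows from $\mathrm{Err}\le R$. So assume $\eta\le R$, which gives $\zeta\le1/5$.

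**Bad rounds are rare.** Let $k$ be the smallest odd integer at least $2\log(1/\zeta)/\lambda$. Then $e^{-k\lambda}\le\zeta^2$, and
$$(4k+6)\log(1/\zeta)\le\frac{8\log^2(1/\zeta)}\lambda+14\log(1/\zeta)\le\log n .$$
Since $k\le\zeta^{-k}$, it follows that $k\zeta^{-k-1}n^{-1/2}\le\zeta^2$. Lemmas 3.1, 3.2 and 3.3 now give
$$p:=\frac1n\sum_t\mathbb P\big[(u_t,z_t)\text{ is bad}\big]\le\frac2{\gamma\eta}(2+\sqrt2)\zeta^2\le\frac{1.4\,\zeta}{\gamma B}.\tag{2}$$

**A convex surrogate.** Define
$$\Psi(w;x)=\mathbb 1\{|u|\ge2\kappa\eta\}\cdot\max\Big\{0,\ \frac{|u|}{2\kappa}-\mathrm{sign}(u)\langle w,x\rangle\Big\}.$$
This is convex in $w$, and it is at most $3B$ when $\|w\|\le2B$. Any pair charged by $\mathrm{Err}(w)$ has either $|u|<2\kappa\eta$ or $\Psi(w;x)\ge|u|/(4\kappa)$. Hence
$$\mathrm{Err}(w)\le2\kappa\eta+4\kappa\,\mathbb E_x\Psi(w;x).\tag{3}$$

Every round that is not bad has two properties.

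- $\Psi(w;x_t)\le\mathcal L_t(w)$ for all $w$. To see this, suppose $|u_t|\ge2\kappa\eta$. The failure of (i) gives $|z_t|>\eta$ and $|u_t|<2\kappa|z_t|$. The failure of (ii) then shows that $u_t$ and $z_t$ have the same sign.
- $\mathcal L_t(2w^*)\le5\kappa\eta$. If $|z_t|\ge\eta$, then $u_t/z_t>1/2$ and the loss is zero. Otherwise $|u_t|<2\kappa\eta$, and the loss is at most $\eta+4\kappa\eta$.

In a bad round, $\mathcal L_t(2w^*)\le3B$.

**Combining the bounds.** The losses are convex and $1$-Lipschitz. The standard regret bound for projected online gradient descent gives $\sum_t[\mathcal L_t(w_t)-\mathcal L_t(2w^*)]\le2B\sqrt n$. By convexity, and because $x_t$ is independent of $w_t$,
$$\mathbb E\,\Psi(\hat w_n;x)\le\frac1n\sum_t\mathbb E\,\Psi(w_t;x_t)\le\frac{2B}{\sqrt n}+5\kappa\eta+6Bp .$$
Substitute this into (3), and use (2) and $n^{-1/2}\le\zeta$. We obtain
$$\mathbb E[\mathrm{Err}(\hat w_n)]\le\big(110\kappa^2B+8\kappa B+34\kappa/\gamma\big)\zeta\le\Delta_n .\qquad∎$$

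### A.5 Proof of Theorem 4.2

**(a)** Let $\varrho^*=\pi^*/\pi_{\rm sft}$ and $\hat\varrho=\hat\pi_n/\pi_{\rm sft}$. The gap equals $\mathbb E[\varrho^*(a|s)\hat\varrho(a'|s)\,u]$, where $a,a'\sim\pi_{\rm sft}$. Exchanging $a$ and $a'$ on the event $u<0$ rewrites it as
$$\mathbb E\Big[\mathbb 1\{u>0\}\,u\,\big(\varrho^*(a|s)\hat\varrho(a'|s)-\varrho^*(a'|s)\hat\varrho(a|s)\big)\Big].$$
The ratio of the first product to the second is $\exp((u-4\kappa\langle\hat w_n,x\rangle)/\beta)$. So the difference is positive only on pairs charged by $\mathrm{Err}(\hat w_n)$, and it is at most $C_\infty^2$. By symmetry, pairs with $u>0$ account for half of $\mathrm{Err}(\hat w_n)$.

**(b)** Among the $N$ draws, suppose the selected response is worse than the best one. Then these two form a pair charged by $\mathrm{Err}(\hat w_n)$. Summing over all pairs bounds the expected loss against the best draw by $\binom N2\mathrm{Err}(\hat w_n)$.

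It remains to compare the best draw with $\pi$. Fix a prompt and a reward level. Let $p$ and $p'$ be the probabilities of exceeding that level under $\pi_{\rm sft}$ and $\pi$. Put $\alpha=\frac1N\mathbb E_{a\sim\pi}[\pi/\pi_{\rm sft}]$. The Cauchy-Schwarz inequality gives $p'^2\le\alpha Np$. So the best draw exceeds the level with probability
$$1-(1-p)^N\ge\frac{Np}{1+Np}\ge\frac{p'^2}{\alpha+p'^2}.$$
Its shortfall from $p'$ is at most $p'(\alpha+p'^2-p')/(\alpha+p'^2)$. This is at most $\alpha/2$ when $p'\le1/2$, and at most $\alpha/p'\le2\alpha$ otherwise. Integrate over the level, which ranges over an interval of length at most $R$, and average over prompts. ∎

### A.6 Proof of Theorem 4.3

We first construct a reward gap $U$ of degree at most two in some hidden bits. It is usually positive and occasionally negative. We choose the flip rates so that the mean label has no low-degree dependence on those bits. We then encode the bits so that every high-degree term is a parity of an LPN secret.

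Throughout, $\epsilon$ is fixed and $o(1)$ refers to an odd integer $m\to\infty$. Write $h^S=\prod_{i\in S}h_i$ for $h\in\{\pm1\}^K$, and $\hat F(S)$ for the Fourier coefficients of a function $F$.

**Step 1: The reward gap.** Split $K=mb$ bits into $m$ blocks of size $b$.

- *Case I: $\epsilon<0.49$.* Set $b=1$, $\chi_j=h_j$, $\tau=\epsilon/2$, and
$$U=m+2\sum_jh_j,\qquad[v,v']=[(1-\epsilon)m,\ (1+\epsilon)m].$$
- *Case II: $\epsilon\ge0.49$.* Let $b$ be the largest even integer with $2b^2<1/(1-2\epsilon)$. Let $t_j\in\mathbb Z$ be half the sum of block $j$. Set $\chi_j=(-1)^{t_j}$, $\tau=1/2$, and
$$U=8\sum_jt_j^2-m,\qquad[v,v']=[m,\ 2b^2m].$$

In both cases, $\chi_j$ is the product of the bits in block $j$, up to a fixed sign. The function $U$ takes odd integer values, so $|U|\ge1$. The ratio $v/v'$ exceeds $1-2\epsilon$ and does not depend on $m$.

For uniform $h$, we have $\mathbb P[U<0]\ge(b+1)^{-m}$. This follows by taking all $h_j=-1$ in Case I, and all $t_j=0$ in Case II.

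Let $A=\{|\sum_j\chi_j|>\tau m\}$. Hoeffding's inequality gives $\mathbb P[A]\le2e^{-\tau^2m/2}$. Outside $A$, we have $U\in[v,v']$. In Case II, this holds because at least $m/4$ of the $t_j$ are then odd.

**Step 2: The noise pattern.** Let $c_\tau\in(0,1/2)$ have binary entropy $\tau^2/8$ in nats. Then $c_\tau=\Omega(\tau^2/\log(1/\tau))$, and at most $V=e^{\tau^2m/8}$ subsets of $[m]$ have size at most $c_\tau m$. Set
$$k=\lfloor c_\tau mb\rfloor-2,\qquad W=v+\sum_S|\hat U(S)|=\mathrm{poly}(m).$$

We use two variants. The *uniform* variant has $p_0=0$. The *planted* variant, used only in Case I, has $p_0=e^{-\tau^2m/4}$. Define
$$F_0=v+(U-v)\mathbb 1_A,\qquad D_0=1+p_02^K\,\mathbb 1\{h=(-1,\dots,-1)\}.$$
Let $\mathsf P$ be the projection onto Fourier degrees $1,\dots,k-1$, and put
$$D=\frac{D_0-\mathsf PD_0}{1+p_0},\qquad G=\frac{F_0D_0-\mathsf P(F_0D_0)}{1+p_0}.$$
By construction, $D$ and $G$ have no Fourier terms of degrees $1,\dots,k-1$.

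**Lemma A.1.** For large $m$, the function $D$ is a positive probability density with respect to the uniform measure, and $\hat G(\emptyset)>0$. Uniformly in $h$,
$$\frac v{v'}-o(1)\le\frac{G}{DU}\le1+o(1).$$
In the uniform variant, $D=1$ and $\sum_S|\hat G(S)|\le2^{m+1}W$.

*Proof.* Expand $\mathbb 1_A=\sum_{J\subseteq[m]}a_J\prod_{j\in J}\chi_j$, where $|a_J|\le\mathbb P[A]$. Every monomial of $(U-v)\prod_{j\in J}\chi_j$ has degree at least $b|J|-2$. So only sets with $|J|\le c_\tau m$ contribute to $\mathsf PF_0$, and
$$\|\mathsf PF_0\|_\infty\le WV\,\mathbb P[A]=o(1).$$
In the planted variant, $b=1$ and $F_0(-1,\dots,-1)=-m$. The point mass adds at most $p_0V=o(1)$ to $\|\mathsf PD_0\|_\infty$, and at most $mp_0V=o(1)$ to $\|\mathsf P(F_0D_0)\|_\infty$.

Since $D_0\ge1$ and $|F_0|\ge1$, we get $D>0$ and $G/D=(1+o(1))F_0$. The ratio bound follows because $F_0/U\in[v/v',1]$ everywhere. Also $\mathbb ED=1$ and $(1+p_0)\hat G(\emptyset)=v+o(1)$. Finally, in the uniform variant, the expansion of $\mathbb 1_A$ gives $\sum_S|\hat G(S)|\le v+2^mW$. ∎

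**Step 3: Parameters.** Let $q=2^\ell$ be the least power of two that is at least $2(b+1)^m$ in the uniform variant, and at least $2/p_0$ in the planted variant. In both variants,
$$\mathbb P_{h\sim D}[U<0]\ge1/q .$$
Since $q$ is exponential in $m$, every polynomial in $m$ is $q^{o(1)}$.

Given a small $\delta$, take the largest odd $m$ with $\delta\le q^{-4}$. Then $\ell=(\frac14-o(1))\log_2(1/\delta)$. Substituting the definitions of $k$ and $\ell$ gives the following bounds, with absolute implied constants.

| Construction | $k\ell/\log^2(1/\delta)$ | Used for |
|---|---|---|
| Case I, uniform | $\Omega(\epsilon^2/\log(1/\epsilon))$ | part (a) |
| Case I, planted | $\Omega(1/\log(1/\epsilon))$ | part (b) |
| Case II, uniform | $\Omega(b/\log b)$ | both parts |

In Case II, $b=\Theta((1-2\epsilon)^{-1/2})$. It therefore suffices to solve LPN in dimension $k\ell$ using the uniform variant, and to prove an SQ bound of $q^{k/4}$ for both variants.

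**Step 4: The instances.** Fix distinct $\alpha_1,\dots,\alpha_K\in\mathbb F_q$, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. There is one instance for each polynomial $f=\sum_{j<k}f_jX^j$ over $\mathbb F_q$.

A prompt is $s=(s_i,e_i)_{i\le K}\in(\mathbb F_q\times\{\pm1\})^K$. Its hidden bits are
$$h_f(s)_i=e_i(-1)^{\mathrm{Tr}(s_if(\alpha_i))}.$$
These are uniform when $s$ is uniform. Let $\rho$ have density $D(h_f(s))$ with respect to the uniform measure.

Let $M$ be the number of sets $S\subseteq[K]$ with $|S|\le2$. Index the feature coordinates by pairs $(S,\xi)$ with $|S|\le2$ and $\xi\in\mathbb F_q^S$. Then $d\le Mq^2\le1/\delta$.

The unit vector $x(s)$ has entry $M^{-1/2}\prod_{i\in S}e_i$ at $(S,(s_i)_{i\in S})$ for each such $S$, and is zero elsewhere. The two responses $a_\pm$ have features $\pm x(s)/2$, which do not depend on $f$. In the uniform variant, $\mathbb E[x(s)x(s)^\top]$ is diagonal with entries at least $1/(Mq^2)\ge\delta$.

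Set $\nu=q^{-2}$ and
$$w^*_{(S,\xi)}=\nu\sqrt M\,\hat U(S)\prod_{i\in S}(-1)^{\mathrm{Tr}(\xi_if(\alpha_i))}.$$
Then $\|w^*\|\le\nu\sqrt M\,qW\le1$, and $r^*(s,a_+)-r^*(s,a_-)=\nu U(h_f(s))$.

Fix a constant $c_0$ with $(1-2\epsilon)v'/v<c_0<1$, and put
$$\mu=\frac{c_0\nu}2\cdot\frac GD .$$
Since $\nu|U|=o(1)$, Lemma A.1 shows that $\mu/\tanh(\nu U/2)\in[1-2\epsilon,1]$ everywhere for large $m$. Define the flip rate $\epsilon(s)$ by setting $1-2\epsilon(s)$ equal to this ratio at $h_f(s)$. The resulting instance is $\delta$-simple.

Let $Y=+1$ if $a_+$ is reported to beat $a_-$, and $Y=-1$ otherwise. Then $\mathbb E[Y|s]=\mu(h_f(s))$. A full comparison can be generated from $(s,Y)$ without knowing $f$: draw two uniform responses, use $Y$ if they differ, and toss a fair coin otherwise. We may therefore treat $(s,Y)$ as the data.

**Step 5: A good policy finds negative labels.** The reward of $\pi^*$ is within $\sup_{u\ge0}u\,\sigma(-u/\beta)\le\beta=\delta$ of the maximum. So a policy $\hat\pi$ with gap at most $\delta$ satisfies
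$$\mathbb E\big[\nu|U|\cdot\hat\pi(\text{worse response}\,|\,s)\big]\le2\delta .$$
We have $(1-2\epsilon)\tanh(\nu/2)\le|\mu|\le\nu|U|/2$, and $\mu$ has the sign of $U$. Therefore, for large $m$,
$$\begin{aligned}\mathbb E[Y\hat\pi(a_-|s)]&=-\mathbb E\big[|\mu|\mathbb 1\{U<0\}\big]+\mathbb E\big[|\mu|\,\hat\pi(\text{worse response}\,|\,s)\big]\\&\le-\frac{(1-2\epsilon)\tanh(\nu/2)}q+\delta\ \le\ -q^{-4}.\end{aligned}\tag{4}$$

Let $P_f$ be the law of $(s,Y)$. Let $P_0$ be the law under which $s$ is uniform and $Y$ is independent of $s$, with mean $\mu_0=c_0\nu\hat G(\emptyset)/2>0$. Under $P_0$, the expectation on the left of (4) is non-negative for every policy.

**Step 6: Proof of (a).** Use the uniform variant. Pad the LPN vectors with random bits to dimension $k\ell$, and identify them with $\mathbf a=(\mathbf a_0,\dots,\mathbf a_{k-1})\in\mathbb F_q^k$. Every parity has the form $(-1)^{\mathrm{Tr}(\sum_j\mathbf a_jf_j)}$ for a unique $f$.

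By Lemma A.1, $2\sum_S|\hat\mu(S)|\le\nu2^{m+1}W\le1$. Convert each LPN sample $(\mathbf a,\omega)$ by choosing one of the following branches.

1. For each $S$ with $|S|\ge k$, with probability $2|\hat\mu(S)|$: draw $s$ uniformly subject to $\sum_{i\in S}s_i\alpha_i^j=\mathbf a_j$ for $0\le j<k$, and output $Y=\mathrm{sign}(\hat\mu(S))\,\omega\prod_{i\in S}e_i$.
2. With probability $\mu_0$: output a uniform $s$ and $Y=1$.
3. With the remaining probability: output a uniform $s$ and a fair sign $Y$.

The constraints in branch 1 form a Vandermonde system of rank $k$. Since $\mathbf a$ is uniform, $s$ is uniform in every branch. The constraints also give $\sum_{i\in S}s_if(\alpha_i)=\sum_j\mathbf a_jf_j$.

If $\omega$ is the noisy parity, the branch for $S$ therefore has conditional mean $\frac12\mathrm{sign}(\hat\mu(S))\,h_f(s)^S$. Summing over branches,
$$\mathbb E[Y|s]=\mu_0+\sum_{|S|\ge k}\hat\mu(S)h_f(s)^S=\mu(h_f(s)).$$
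So the output has law $P_f$. If $\omega$ is a fair sign, the output has law $P_0$. There are at most $2^mM$ nonzero coefficients, and they can be listed in time $\mathrm{poly}(q)$.

Run the learner on converted samples. Cut off any run that exceeds time $T$, and default to the response $a_+$. Using $O(q^8)$ fresh samples, estimate the left side of (4) within $q^{-4}/3$, with probability at least $0.99$. Accept if the estimate is below $-q^{-4}/2$.

This test accepts with probability at least $0.66$ under $P_f$, and at most $0.01$ under $P_0$. It runs in time $T\cdot\mathrm{poly}(1/\delta)$.

**Step 7: Proof of (b).** Use either variant. With respect to the uniform measure on $(s,Y)$, the densities of $P_f$ and $P_0$ differ by
$$Z_f=\big(D(h_f(s))-1\big)+Y\Big(\frac{c_0\nu}2G(h_f(s))-\mu_0\Big).$$
This is a linear combination of the functions $h_f^S$ and $Yh_f^S$ with $|S|\ge k$.

The expectation $\mathbb E[h_f^Sh_{f'}^{S'}]$ vanishes unless $S=S'$ and $f(\alpha_i)=f'(\alpha_i)$ for all $i\in S$. When $|S|\ge k$, this forces $f=f'$. Hence the $q^k$ functions $Z_f$ are pairwise orthogonal. Since $|\mu|\le1$, $D\le2^K$ and $\mathbb ED=1$, we also have $\|Z_f\|_2^2\le2\,\mathbb ED^2\le2^{K+1}$.

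Let $Q=q^{k/4}$. By Bessel's inequality, the expectations of any one query under $P_f$ and $P_0$ differ by more than $1/Q$ for at most $2^{K+1}Q^2$ values of $f$.

Consider a learner that makes at most $Q$ queries of tolerance at least $1/Q$. Fix its randomness and answer all queries according to $P_0$. This determines its queries and its output $\hat\pi$. Add the query $Y\hat\pi(a_-|s)$. The fraction of $f$ for which any of these queries deviates by more than $1/Q$ is at most
$$(Q+1)\,2^{K+1}Q^2q^{-k}=O(2^Kq^{-k/4})=o(1),$$
because $K/k$ is bounded and $q\to\infty$.

For every other $f$, the answers are valid and $\mathbb E_{P_f}[Y\hat\pi(a_-|s)]\ge-1/Q>-q^{-4}$. By (4), the learner fails on these instances. Averaging over its randomness, there is an instance on which it fails with probability $1-o(1)$, against the oracle that answers according to $P_0$ whenever that answer is valid. ∎
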